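\documentclass[reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\flap}{(-\Delta)^s}
\newcommand{\Ad}{\mathcal A}
\newcommand{\mm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Space-time source recovery from a single snapshot\\ in fractional heat equations with $s\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an inverse source problem for $\partial_tu+\flap u=F$ in a bounded open set $\Omega\subset\R^d$, with zero initial and exterior data. For $0<s\le1/2$, we prove that the state at one time $T$, on an arbitrarily small open set $\omega\subset\Omega$, determines every square integrable source $F(x,t)$ that vanishes in $\omega\times(0,T)$. No separation of variables is assumed. The source is given by a control-based limit formula and, under an a priori $L^2$ bound, it depends on the data with a double logarithmic modulus in $H^{-1}$.
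When $\omega$ lies in a ball compactly contained in $\Omega$, we also show that these results are sharp. Uniqueness fails for every $s\in(1/2,1)$. For rational $s\le1/2$, the double logarithm is optimal up to its exponent. For $s\le 1/2$, a single logarithmic estimate holds if and only if $\dist(qs,\Z)\ge c\exp(-q^\gamma)$ for some $c,\gamma>0$ and all integers $q\ge1$.
\end{abstract}

\section{Introduction}

\subsection{The inverse problem}
Inverse source problems for diffusion equations are usually posed for sources of a prescribed form, such as $f(x)\sigma(t)$ with one factor known. For the classical heat equation some restriction of this kind is unavoidable: if $v$ is a test function supported away from the sensor, then the source $(\partial_t-\Delta)v$ is never detected. This article shows that the obstruction disappears for nonlocal diffusion of order at most one.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded open set, let $\omega\subset\Omega$ be nonempty and open, and let $T>0$ and $Q=\Omega\times(0,T)$. For $0<s<1$, denote by $u_F$ the solution of
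\begin{equation}\label{HE}
\begin{cases}
\partial_tu+\flap u=F(x,t)&\text{in }Q,\\
u=0&\text{in }(\R^d\setminus\Omega)\times(0,T),\\
u(\cdot,0)=0&\text{in }\Omega.
\end{cases}
\end{equation}
Garc\'ia, Vidal and Zamorano \cite{GVZ} considered $\Omega=(-1,1)$ and $F=f(x)\sigma(t)$ with $\sigma$ known. They reconstructed $f$ from $u$ and $u_t$ on $\omega\times(0,T)$ by means of null controls, and therefore assumed $s>1/2$. Among the directions they leave open are the range $s\le1/2$ and more general time-dependent sources.

The two questions turn out to be linked. The range where null controllability fails is the range where general sources can be identified, and one instant of observation is enough. We assume that the source is known in the sensor region, which is not required in \cite{GVZ}, and we allow it to be arbitrary elsewhere. By linearity, the problem is to recover
\[
F\in\Ad:=\{F\in L^2(Q):\ F=0\text{ in }\omega\times(0,T)\}
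\]
from the snapshot $u_F(\cdot,T)|_\omega$. Thus the unknown depends on $d+1$ variables and the data on only $d$. Stability is measured by
\[
\mm(\varepsilon):=\sup\big\{\|F\|_{H^{-1}(Q)}:\ F\in\Ad,\ \|F\|_{L^2(Q)}\le1,\ \|u_F(\cdot,T)\|_{L^2(\omega)}\le\varepsilon\big\}.
\]
The counterexamples and lower bounds, but not the positive results, use the condition
\begin{equation}\label{G}\tag{G}
\omega\subset B\ \text{ for some open ball $B$ with }\overline B\subset\Omega.
\end{equation}
The following arithmetic condition on the order also appears:
\begin{equation}\label{D}\tag{D}
\text{there are $c,\gamma>0$ such that }\ \dist(qs,\Z)\ge c\exp(-q^\gamma)\ \text{ for all integers }q\ge1.
\end{equation}
It holds for almost every $s$ and for all irrational algebraic $s$. It fails for rational $s$ and for some Liouville numbers. Our results are the following.

\begin{enumerate}
\item \emph{Unique continuation from two times.} Let $s\le1/2$. A function in $C([0,T];L^2(\R^d))$ with bounded support, which solves $\partial_tu+\flap u=0$ in $\omega\times(0,T)$ and vanishes on $\omega$ at $t=0$ and $t=T$, is identically zero (Theorem \ref{th:ucp}).

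\item \emph{Uniqueness and its threshold.} For $s\le1/2$, the snapshot determines $F\in\Ad$ (Theorem \ref{th:source}), and a penalized control problem yields a reconstruction formula (Theorem \ref{th:hum}). For $s>1/2$ and under \eqref{G}, uniqueness fails (Theorem \ref{th:invisible}).

\item \emph{Stability.} For $s\le1/2$, $\mm(\varepsilon)$ is bounded by a negative power of $\log\log(1/\varepsilon)$. If \eqref{D} holds, it is bounded by a negative power of $\log(1/\varepsilon)$ (Theorem \ref{th:upper}).

\item \emph{Optimality.} Let $s\le1/2$ and assume \eqref{G}. A single logarithmic bound holds only under \eqref{D}, and is then optimal up to its exponent. For rational $s$, the double logarithmic bound is optimal up to its exponent (Theorem \ref{th:lower}).
\end{enumerate}

The uniqueness proof studies the Fourier--Laplace transform of $u$ along the characteristic curve $\lambda=\mu^{2s}$, where $\mu$ is the radial frequency, continued to several sheets of the logarithm. The equation in $\omega$ produces functions that decay like $e^{-r|\mu|}$ along certain rays, while the finite time interval costs a factor $e^{T(\re\mu^{2s})_+}$. For $s\le1/2$ the decay prevails. Comparing the sheets then forces the transform to vanish to infinite order on the curve.

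\subsection{State of the art}
The use of controls to reconstruct sources goes back to Yamamoto \cite{Y}, and was developed for the heat equation in \cite{GOT}. For \eqref{HE}, the spatial factor of a separable source is recovered in \cite{GVZ} and the temporal factor in \cite{LLY}. In both works the other factor is known and the observation lasts for a time interval.

The threshold $s=1/2$ is familiar in control theory; see \cite{MZ,K} and, for \eqref{HE} on an interval, \cite{BH}. Hartmann and Koenig \cite{HK} use complex analysis to study the null controllable states of the half-heat equation on the circle. For $s\le1/2$, these works describe limitations of the \emph{range} of the map from controls to final states. Our theorem concerns its \emph{kernel}. It is not a consequence of the lack of controllability, since its analogue on the circle is false (Remark \ref{rem}).

The antilocality of the fractional Laplacian \cite{GSU} states that $v=\flap v=0$ in an open set implies $v\equiv0$. Applied at each time, it shows for every $s\in(0,1)$ that $u_F$ on the whole cylinder $\omega\times(0,T)$ determines $F\in\Ad$. Related approximation theorems for the fractional heat equation are proved in \cite{DSV,RS}. That argument does not apply to a snapshot, because neither $u$ at intermediate times nor $\flap u(\cdot,T)$ is measured. Indeed, the conclusion is false for $s>1/2$.

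For equations that are fractional in \emph{time}, memory allows more to be recovered than in the classical case. Janno and Kian \cite{JK} determine both factors of a separable source when the order is irrational; see also \cite{CJKL}, and \cite{J} for general sources and boundary measurements. The idea of comparing branches of a Laplace transform, and of using the irrationality of the order to separate them, appears in \cite{JK}. Equation \eqref{HE} has no memory, and our uniqueness theorem includes all rational orders $s\le1/2$. The passage from a fractional operator to the wave equation is in the spirit of \cite{FGKU}. To our knowledge, the determination of a general source in \eqref{HE} from a snapshot has not been established before, even for $d=1$ and with $u_F(\cdot,T)$ known on all of $\Omega$.

\subsection{Outline of the article}
Section \ref{sec2} fixes the notation and proves a lemma on holomorphic functions. Section \ref{sec3} contains the uniqueness and non-uniqueness theorems, and Section \ref{sec4} the reconstruction formula. The stability estimates are proved in Section \ref{sec5} and their optimality in Section \ref{sec6}. Section \ref{sec7} lists some remaining questions. An extrapolation rule needed in Section \ref{sec6} is derived in the appendix.

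\section{Preliminary results}\label{sec2}

\subsection{Functional setting}
We write $B_r=\{|x|<r\}$, $\hat v(\xi)=\int e^{-ix\cdot\xi}v(x)\,dx$, $\langle v,w\rangle=\int_{\R^d}vw\,dx$ and $u(t)=u(\cdot,t)$. Functions defined on a subset are extended by zero. The space $H_0^s(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^s(\R^d)$, and $H^{-1}(Q)$ is the dual of $H_0^1(Q)$. The positive constants $c,C$ may change from line to line. They depend only on $d,s,T$, the geometry and fixed auxiliary functions, and on the constants in \eqref{D} when it is assumed.

A function $\chi\in C_c^\infty$ is Gevrey of order $\varrho>1$ if $\|\partial^\alpha\chi\|_\infty\le C^{|\alpha|+1}(|\alpha|!)^\varrho$ for all $\alpha$. Every nonempty open set supports a nonzero, nonnegative function of this kind \cite[Section 1.3]{H}. Integration by parts gives, for complex $\xi$,
\begin{equation}\label{gevrey}
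|\hat\chi(\xi)|\le C\exp\Big(\max_{x\in\supp\chi}x\cdot\im\xi-c|\xi|^{1/\varrho}\Big).
\end{equation}
For a function of time we set $\tilde\chi(\lambda)=\int e^{\lambda t}\chi(t)\,dt$.

\subsection{Fractional Laplacian}
For $\alpha>0$, $(-\Delta)^\alpha$ is the Fourier multiplier $|\xi|^{2\alpha}$ on $\bigcup_mH^{-m}(\R^d)$. This space contains the finite measures, whose total variation we denote by $\|\cdot\|$. If $\nu$ is such a measure and $x\notin\supp\nu$, then
\begin{equation}\label{kernel}
(-\Delta)^\alpha\nu(x)=\frac{4^\alpha\Gamma(d/2+\alpha)}{\pi^{d/2}\Gamma(-\alpha)}\int\frac{d\nu(y)}{|x-y|^{d+2\alpha}},
\end{equation}
where the constant is zero for integer $\alpha$.

Let $A$ be the selfadjoint operator in $L^2(\Omega)$ associated with the form $\|(-\Delta)^{s/2}v\|^2_{L^2(\R^d)}$ on $H_0^s(\Omega)$. It has compact resolvent, and its first eigenvalue $\lambda_1$ is positive.

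\subsection{Nonlocal heat equation}
For $F\in L^2(Q)$, the solution of \eqref{HE} is $u_F(t)=\int_0^te^{-(t-t')A}F(t')\,dt'$. It belongs to $C([0,T];L^2(\R^d))$ and satisfies the equation in $\mathcal D'(Q)$. The standard energy estimates read
\begin{equation}\label{energy}
\|u_F(t)\|_{L^2}\le\sqrt T\,\|F\|_{L^2(Q)},\qquad
\|\partial_tu_F\|_{L^2(Q)}+\|u_F\|_{L^2(0,T;H^s(\R^d))}\le C\|F\|_{L^2(Q)}.
\end{equation}
Every $v\in C_c^\infty(Q)$ equals $u_F$ for $F=(\partial_tv+\flap v)|_Q$.

\subsection{Holomorphic functions on sectors}
We shall use the two-constants theorem \cite[Section 4.3]{R}. If $f$ is holomorphic and $|f|\le M$ in a disc, rectangle or half-plane $\mathcal O$, and $|f|\le\delta M$ on a segment $E\subset\overline{\mathcal O}$ up to which $f$ is continuous, then $|f(z)|\le M\delta^{h(z)}$. Here $0<\delta\le1$, and $h$ is the harmonic measure of $E$ in $\mathcal O\setminus E$.

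Let $\Sigma(\alpha)$ be the sector $\{|\mu|>0,\ |\arg\mu|\le\alpha\}$ of the Riemann surface of the logarithm. The next lemma is a quantitative form of the classical argument behind Carlson's theorem.

\begin{lemma}\label{lem:PL}
Let $a,a'>0$. There is $\theta=\theta(a,a')\in(0,1)$ with the following property. Let $M,\ell>0$, and let $f$ be holomorphic in the interior of $\Sigma(5\pi)$, with $|f(\mu)|\le Me^{a'|\mu|}$.
\begin{enumerate}
\item[(i)] Let $\phi_0\in\{0,2\pi\}$. If $|f(\mu)|\le Me^{-a|\mu|}$ for $\arg\mu=\phi_0\pm\pi/2$, $|\mu|\le\ell$, then the same bound holds for $\mu\in\Sigma(4\pi)$, $|\mu|\le\theta\ell$.
\item[(ii)] If $\ell\ge1$ and $|f(\mu)|\le Me^{-a|\mu|}$ for $\mu\in\Sigma(4\pi)$, $|\mu|\le\ell$, then $|f(\mu)|\le M\exp(-\frac a2\ell^{7/8})$ for $\mu\in\Sigma(\pi)$, $|\mu|=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $M=1$.

(i) Put $z=e^{-i\phi_0}\mu/\ell$. In the half-disc $\{|z|<1,\ \re z>0\}$ consider the bounded harmonic functions
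\[
h_1(z)=\frac2\pi\re(z\log z),\qquad h_2(z)=\frac4\pi\re\arctan z.
\]
On the diameter, $h_1=-|z|$ and $h_2=0$. On the arc, $h_1\ge-1$ and $h_2=1$. As $\log|f|$ is subharmonic and bounded above, the maximum principle gives $\log|f|\le\ell\,(ah_1+(a+a')h_2)$. In particular,
\[
\log|f(\rho e^{i\phi_0})|\le-\frac{2a}\pi\rho\log\frac\ell\rho+2(a+a')\rho,\qquad0<\rho<\ell.
\]
Fix $\rho<\ell$ and consider $\log|f(\rho e^\zeta)|$ in the rectangle $|\re\zeta|<2$, $|\im\zeta|<5\pi$. With $C_0=\max\{e^2a',2(a+a')\}$, it is at most $C_0\rho$ everywhere, and at most $C_0\rho-\frac{2a}{\pi e}\rho\log(\ell/\rho)$ on the segment $[-1,0]+i\phi_0$. The two-constants theorem yields an absolute constant $c_0>0$ such that
\[
\log|f(\rho e^{i\phi})|\le C_0\rho-c_0a\rho\log(\ell/\rho),\qquad|\phi|\le4\pi.
\]
The right-hand side is at most $-a\rho$ if $\rho\le\theta\ell$ and $\theta$ is small.

(ii) The function $\log|f(\mu)|+a\ell\re(\mu/\ell)^{1/8}$ is subharmonic and bounded above in $\Sigma(4\pi)\cap\{|\mu|\le\ell\}$. It is nonpositive on the two sides and on the arc, hence everywhere. It remains to note that $\cos(\pi/8)>1/2$.
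\end{proof}

\section{Main results}\label{sec3}

We begin with the unique continuation property. No equation is imposed outside $\omega$.

\begin{theorem}\label{th:ucp}
Let $0<s\le1/2$, and let $\omega\subset\R^d$ be nonempty and open. Let $u\in C([0,T];L^2(\R^d))$ vanish outside $B_R\times[0,T]$ for some $R>0$. If
\[
\partial_tu+\flap u=0\ \text{ in }\mathcal D'(\omega\times(0,T)),\qquad u(0)=u(T)=0\ \text{ in }\omega,
\]
then $u\equiv0$ in $\R^d\times[0,T]$.
\end{theorem}

After a translation, $B_{3r}\subset\omega$ for some $r\in(0,1]$. Define
\begin{equation}\label{Psi}
\Phi(\lambda)=\int_0^Te^{\lambda t}u(t)\,dt,\qquad
\Psi(\lambda,\mu,x)=\frac1{(2\pi)^d}\int_{S^{d-1}}\widehat{\Phi(\lambda)}(\mu\vartheta)\,e^{i\mu\vartheta\cdot x}\,d\vartheta,
\end{equation}
with the counting measure on $S^0$ when $d=1$. Since $u$ has bounded support, $\Psi$ is entire on $\C^{d+2}$. It is even in $\mu$. If $\Pi_N$ denotes the projection onto the frequencies $|\xi|\le N$, then
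\begin{equation}\label{inversion}
\Pi_N\Phi(\lambda)(x)=\int_0^N\Psi(\lambda,\mu,x)\,\mu^{d-1}\,d\mu.
\end{equation}
The following estimate gives both uniqueness and stability.

\begin{lemma}\label{lem:key}
Let $0<s\le1/2$, $0<r\le1$ and $L\ge1$. Let $u\in C([0,T];L^2(\R^d))$ vanish outside $B_R\times[0,T]$ and solve $\partial_tu+\flap u=0$ in $B_{3r}\times(0,T)$. Assume that
\[
\max_t\|u(t)\|_{L^2}\le1,\qquad\|u(0)\|_{L^2(B_{3r})}+\|u(T)\|_{L^2(B_{3r})}\le e^{-L}.
\]
There are $C,c>0$ and $\theta\in(0,1)$, depending only on $d,s,T,r,R$, such that
\begin{equation}\label{key}
\frac1{k!}\big|(\partial_\lambda^k\Psi)(\mu^{2s},\mu,x)\big|\le C^{k+1}\exp\big(-c\,(\theta^{2k+2}L)^{7/8}\big)
\end{equation}
for all $x\in B_r$, all $\mu\in\Sigma(\pi)$ with $|\mu|=1$, and all $k\ge0$ with $\theta^{2k+2}L\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1: testing with waves.} For $\varphi\in C_c^\infty(B_{3r})$ we have $\frac d{dt}\langle u,\varphi\rangle=-\langle u,\flap\varphi\rangle$. Hence
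\begin{equation}\label{weak}
\langle\Phi(\lambda),(\flap-\lambda)\varphi\rangle=\langle u(0),\varphi\rangle-e^{\lambda T}\langle u(T),\varphi\rangle.
\end{equation}
Fix a radial $\eta\in C_c^\infty(B_r)$ with $\eta\ge0$ and $\int\eta=1$. Then $\hat\eta(\xi)=\eta_0(|\xi|)$, where $\eta_0(\mu)=\int\eta(y)\cos(\mu y_1)\,dy$ is even and entire. For $|\mu|\le1$ we have $|\eta_0(\mu)|\ge2-\cosh1>1/3$. Fix $x\in B_r$ and put
\[
b(\lambda,\mu)=\eta_0(\mu)\Psi(\lambda,\mu,x).
\]
This function is entire, even in $\mu$, and bounded by $Ce^{T(\re\lambda)_++(R+2)|\mu|}$. On the real line, $b(\lambda,\cdot)$ is a Schwartz function, and each of its seminorms is $O(e^{T(\re\lambda)_+})$.

For $\rho\ge0$ let $\varphi_\rho=\cos(\rho\sqrt{-\Delta})\,\eta(\cdot-x)$. By Plancherel's formula in polar coordinates,
\begin{equation}\label{W}
W(\lambda,\rho):=\langle\Phi(\lambda),(\flap-\lambda)\varphi_\rho\rangle=\int_0^\infty\cos(\rho\xi)\,(\xi^{2s}-\lambda)\,\xi^{d-1}b(\lambda,\xi)\,d\xi.
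\end{equation}
For $\rho\le r$, finite speed of propagation gives $\varphi_\rho\in C_c^\infty(B_{3r})$. Thus \eqref{weak} implies
\[
|W(\lambda,\rho)|\le Ce^{-L}e^{T(\re\lambda)_+},\qquad0\le\rho\le r.
\]
For $\alpha\ge0$, the product of $|\xi|^\alpha$ and a Schwartz function on $\R$ has an integrable Fourier transform, with norm controlled by finitely many seminorms. Therefore
\[
\|W(\lambda,\cdot)\|_{L^1(0,\infty)}\le C(1+|\lambda|)e^{T(\re\lambda)_+}.
\]
It follows that
\[
G(\lambda,\mu)=\int_0^\infty e^{i\mu\rho}W(\lambda,\rho)\,d\rho
\]
is continuous on $\C\times\{\im\mu\ge0\}$ and holomorphic in the interior.

Write $G_k=\partial_\lambda^kG/k!$ and $b_k=\partial_\lambda^kb/k!$, with $b_{-1}=0$. Splitting the integral at $\rho=r$, and using Cauchy's inequality on the unit circle around $\lambda$, we obtain, uniformly in $k$,
\begin{equation}\label{Gk}
|G_k(\lambda,\mu)|\le C(1+|\lambda|)e^{T(\re\lambda)_+}\big(e^{-L}+e^{-r\im\mu}\big),\qquad|b_k(\lambda,\mu)|\le Ce^{T|\lambda|+(R+2)|\mu|}.
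\end{equation}
Inverting the cosine transform in \eqref{W} and differentiating in $\lambda$ gives
\begin{equation}\label{cosine}
G_k(\lambda,\xi)+G_k(\lambda,-\xi)=\pi\xi^{d-1}\big[(\xi^{2s}-\lambda)b_k(\lambda,\xi)-b_{k-1}(\lambda,\xi)\big],\qquad\xi>0.
\end{equation}

\emph{Step 2: restriction to the characteristic curve.} From now on $\mu$ lies on the Riemann surface of the logarithm. For $j\in\Z$ let $S_j=\{j\pi\le\arg\mu\le(j+1)\pi\}$, and define
\[
g_{j,k}(\mu)=(-1)^jG_k(\mu^{2s},e^{-ij\pi}\mu)\quad(\mu\in S_j),\qquad\beta_k(\mu)=\mu^{d-1}b_k(\mu^{2s},\mu).
\]
The functions $\beta_k$ are holomorphic on the whole surface. With $a=r/2$, we claim that
\begin{equation}\label{rays}
|g_{j,k}(\mu)|\le Ce^{-a|\mu|}\qquad\text{for }\arg\mu=j\pi+\pi/2,\quad|\mu|\le L.
\end{equation}
On this ray $e^{-ij\pi}\mu=i|\mu|$ and $e^{-L}\le e^{-r|\mu|}$. If $s<1/2$, then $T|\mu|^{2s}\le C+r|\mu|/4$. If $s=1/2$, then $\re\mu^{2s}=0$ on the ray. In both cases \eqref{rays} follows from \eqref{Gk}.

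Let $z_s=e^{-2\pi is}$. On the ray $\arg\mu=j\pi$, the number $\xi=|\mu|$ satisfies $\xi^{2s}=z_s^j\mu^{2s}$ and $\xi^{d-1}=(-1)^{j(d-1)}\mu^{d-1}$. Since $b_k$ is even in its second variable, \eqref{cosine} shows that $g_{j,k}-g_{j-1,k}=J_{j,k}$ on this ray, where
\begin{equation}\label{jump}
J_{j,k}(\mu)=\pi(-1)^{jd}\big[(z_s^j-1)\,\mu^{2s}\beta_k(\mu)-\beta_{k-1}(\mu)\big].
\end{equation}
Each $J_{j,k}$ is holomorphic on the whole surface. By Morera's theorem, so is the continuous function $f_k$ defined by
\[
f_k=g_{j,k}-\sum_{l=1}^jJ_{l,k}\ \text{ on }S_j\quad(j\ge0),\qquad f_k=g_{j,k}+\sum_{l=j+1}^0J_{l,k}\ \text{ on }S_j\quad(j<0).
\]
By \eqref{Gk} and $2s\le1$, there is $a'>0$ such that
\begin{equation}\label{growth}
|f_k(\mu)|+|\beta_k(\mu)|+|\mu^{2s}\beta_k(\mu)|\le Ce^{a'|\mu|}\qquad\text{on }\Sigma(5\pi),
\end{equation}
uniformly in $k$. Let $\theta=\theta(a,a')$ be given by Lemma \ref{lem:PL}.

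\emph{Step 3: induction on $k$.} We show that, for a large constant $C_1\ge1$,
\begin{equation}\label{induction}
|\beta_k(\mu)|\le C_1^{k+1}e^{-a|\mu|}\qquad\text{for }\mu\in\Sigma(4\pi),\quad|\mu|\le\theta^{2k+2}L.
\end{equation}
This is trivial for $k=-1$. Assume it for $k-1$, and put $M=C_1^k$ and $\ell=\theta^{2k}L$. The constants $C$ below do not depend on $k$ or $C_1$.

On the ray $\arg\mu=\pi/2$ we have $f_k=g_{0,k}$. On the ray $\arg\mu=-\pi/2$ we have $f_k=g_{-1,k}-\pi\beta_{k-1}$, because $\beta_k$ does not occur in $J_{0,k}$. By \eqref{rays}, the induction hypothesis and Lemma \ref{lem:PL}(i) with $\phi_0=0$,
\begin{equation}\label{fk}
|f_k(\mu)|\le CMe^{-a|\mu|}\qquad\text{for }\mu\in\Sigma(4\pi),\quad|\mu|\le\theta\ell.
\end{equation}
Next, we have
\[
J_{1,k}=g_{1,k}-f_k\ \text{ for }\arg\mu=\frac{3\pi}2,\qquad J_{1,k}+J_{2,k}=g_{2,k}-f_k\ \text{ for }\arg\mu=\frac{5\pi}2.
\]
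By \eqref{jump}, the coefficients of $\mu^{2s}\beta_k$ in the two left-hand sides are
\[
\pi(-1)^d(z_s-1)\qquad\text{and}\qquad\pi(z_s-1)\big(z_s+1+(-1)^d\big).
\]
Neither vanishes, since $|z_s|=1$ and $z_s\ne1$. Hence \eqref{rays}, \eqref{fk} and the induction hypothesis give $|\mu^{2s}\beta_k|\le CMe^{-a|\mu|}$ on both rays, for $|\mu|\le\theta\ell$. Lemma \ref{lem:PL}(i) with $\phi_0=2\pi$ extends this bound to $\mu\in\Sigma(4\pi)$, $|\mu|\le\theta^2\ell$. For $|\mu|\ge1$ we may drop the factor $\mu^{2s}$, and for $|\mu|\le1$ we have $|\beta_k|\le C$ by \eqref{growth}. This proves \eqref{induction}, provided $C_1$ is large enough.

Finally, apply Lemma \ref{lem:PL}(ii) to $\beta_k$ and divide by $\mu^{d-1}\eta_0(\mu)$ to obtain \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ucp}]
After normalizing $u$, Lemma \ref{lem:key} applies for every $L$. Letting $L\to\infty$, we find that all derivatives of the entire function $\Psi(\cdot,\mu,x)$ vanish at $\mu^{2s}$, whenever $\mu\in\Sigma(\pi)$, $|\mu|=1$ and $x\in B_r$. So this function is zero. By analytic continuation in $\mu$ and $x$, we get $\Psi\equiv0$. Then \eqref{inversion} gives $\Phi\equiv0$, and hence $u\equiv0$.
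\end{proof}

The uniqueness theorem for the inverse problem follows at once. The initial state may also be unknown outside $\omega$.

\begin{theorem}\label{th:source}
Let $0<s\le1/2$, let $\Omega$ be bounded and open, and let $\omega\subset\Omega$ be nonempty and open. For $j=1,2$, let $u_j$ solve \eqref{HE} with source $F_j\in L^2(Q)$ and with an arbitrary initial state $u_j(0)\in L^2(\Omega)$. Assume that $F_1=F_2$ in $\omega\times(0,T)$ and $u_1(0)=u_2(0)$ in $\omega$. If $u_1(T)=u_2(T)$ in $\omega$, then $F_1=F_2$ in $Q$ and $u_1(0)=u_2(0)$ in $\Omega$.
\end{theorem}

\begin{proof}
Theorem \ref{th:ucp} applies to $u_1-u_2$. Thus $u_1\equiv u_2$, and the equation gives $F_1=F_2$.
\end{proof}

\begin{remark}\label{rem}
\begin{enumerate}
\item The same argument applies to unknown coefficients. Let $s\le1/2$, and let $u_j$ solve $\partial_tu_j+\flap u_j+V_j(x,t)u_j=0$ in $Q$, with zero exterior data and a common initial state. Suppose that the potentials $V_j\in L^\infty(Q)$ vanish in $\omega\times(0,T)$. If $u_1(T)=u_2(T)$ in $\omega$, then $u_1\equiv u_2$, and so $V_1=V_2$ almost everywhere on $\{u_1\ne0\}$.

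\item If $s\le1/2$ and an interior control region is not dense in $\Omega$, then two different $L^2$ controls never drive a given initial state to the same final state.

\item The bounded support in Theorem \ref{th:ucp} cannot be omitted. For $s=1/2$ and a nonzero test function $v$ on $(\R^d\setminus\overline\omega)\times(0,T)$, the function $u=(\partial_t-(-\Delta)^{1/2})v$ vanishes at $t=0$ and $t=T$. Its source $(\partial_t^2+\Delta)v$ is nonzero and vanishes in $\omega\times(0,T)$. This example also works on the torus and for the spectral fractional Laplacian.
\end{enumerate}
\end{remark}

We now show that the restriction $s\le1/2$ is necessary. Whenever \eqref{G} is assumed, we place the origin at the center of $B=B_{r_0}$ and fix $h>0$ such that
\begin{equation}\label{radii}
\overline{B_{r_7}}\subset\Omega,\qquad\text{where }r_j=r_0+4jh.
\end{equation}

\begin{theorem}\label{th:invisible}
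Let $1/2<s<1$ and assume \eqref{G}. There is a nonzero smooth $F\in\Ad$ such that $u_F(T)=0$ in all of $\Omega$.
\end{theorem}

\begin{proof}
Let $A_1$ be the analogue of $A$ in the ball $B_{r_1}$. It commutes with rotations, so the radial subspace of $L^2(B_{r_1})$ has an orthonormal basis of eigenfunctions $\phi_n$, with eigenvalues $\alpha_n>0$. We count them by the Berezin--Li--Yau argument.

The mean of $e^{i\rho\vartheta_1}$ over $S^{d-1}$ is $O(\rho^{-(d-1)/2})$. Since the $\phi_n$ are radial, Bessel's inequality gives
\[
\sum_n|\hat\phi_n(\xi)|^2\le C\int_{B_{r_1}}(|\xi||x|)^{1-d}\,dx\le C|\xi|^{1-d}.
\]
If $\alpha_n\le\alpha$, then at least half of the mass of $|\hat\phi_n|^2$ lies in $|\xi|\le(2\alpha)^{1/(2s)}$. Integrating over this ball, we get $\#\{n:\alpha_n\le\alpha\}\le C\alpha^{1/(2s)}$.

As $1/(2s)<1$, the product $P(\lambda)=\prod_n(1-\lambda/\alpha_n)$ converges, and $\log|P(\lambda)|\le C|\lambda|^{1/(2s)}$. Take a nonzero real $\chi\in C_c^\infty(0,T)$ of Gevrey order $\varrho\in(1,2s)$. By \eqref{gevrey} and the Paley--Wiener theorem, $P\tilde\chi=\tilde\sigma$ for a nonzero real $\sigma\in C_c^\infty(0,T)$. In particular, $\tilde\sigma(\alpha_n)=0$ for all $n$.

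Take a nonzero radial $g\in C_c^\infty(\{r_2<|x|<r_3\})$, put $f=-(\flap g)|_{B_{r_1}}$, and let
\[
v_0(t)=\sigma(t)g+\sum_n\langle f,\phi_n\rangle\Big(\int_0^te^{-\alpha_n(t-t')}\sigma(t')\,dt'\Big)\phi_n.
\]
Since $f$ is radial, $\partial_tv_0+\flap v_0=0$ in $B_{r_1}\times(0,T)$. Moreover, $v_0$ is nonzero, is supported in $|x|\le r_3$, and vanishes for $t$ near $0$ and near $T$. Convolution with a sufficiently narrow mollifier in $(x,t)$ gives a nonzero $v\in C_c^\infty(Q)$ that solves the same equation in $B_{r_0}\times(0,T)$. The source $F=(\partial_tv+\flap v)|_Q$ has the required properties.
\end{proof}

\section{Reconstruction: a penalized control problem}\label{sec4}

As in \cite{GVZ}, the coefficients of the source can be obtained from the penalized Hilbert Uniqueness Method. Here the control is a single impulse. For $g\in L^2(\omega)$, let $\phi_g(t)=e^{-(T-t)A}g$ be the solution of the adjoint equation with final state $g$. Given $\psi\in\Ad$ and $n\ge1$, consider
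\begin{equation}\label{hum}
\min_{g\in L^2(\omega)}\ \frac12\|g\|_{L^2(\omega)}^2+\frac n2\int_0^T\!\!\int_{\Omega\setminus\omega}|\phi_g-\psi|^2\,dx\,dt.
\end{equation}

\begin{theorem}\label{th:hum}
Let $0<s\le1/2$ and $\psi\in\Ad$. Problem \eqref{hum} has a unique minimizer $g_n$, and $\phi_{g_n}\to\psi$ in $L^2((\Omega\setminus\omega)\times(0,T))$. Consequently, for every $F\in\Ad$,
\[
\int_QF\psi\,dx\,dt=\lim_{n\to\infty}\int_\omega u_F(x,T)\,g_n(x)\,dx.
\]
\end{theorem}

\begin{proof}
Define $S:\Ad\to L^2(\omega)$ by $SF=u_F(T)|_\omega$. Its adjoint is $S^*g=\one_{\Omega\setminus\omega}\phi_g$. The functional is strictly convex, and its minimizer is $g_n=(n^{-1}+SS^*)^{-1}S\psi$. By Theorem \ref{th:source}, $S^*S$ is injective. The spectral theorem then gives $S^*g_n=S^*S(n^{-1}+S^*S)^{-1}\psi\to\psi$. Pairing with $F$ yields the formula.
\end{proof}

\section{Conditional stability}\label{sec5}

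\begin{theorem}\label{th:upper}
Let $0<s\le1/2$. For all sufficiently small $\varepsilon>0$,
\[
\mm(\varepsilon)\le C\big(\log\log(1/\varepsilon)\big)^{-s/4}.
\]
If, in addition, \eqref{D} holds with exponent $\gamma$, then
\[
\mm(\varepsilon)\le C\big(\log(1/\varepsilon)\big)^{-s/(8\gamma+24)}.
\]
\end{theorem}

For $F\in H_0^1(Q)$ we have $\|F\|_{L^2}^2\le\|F\|_{H^{-1}}\|F\|_{H^1}$. So the theorem also gives $L^2$ stability, with modulus $\mm^{1/2}$, for sources in $\Ad$ that lie in the unit ball of $H_0^1(Q)$.

\begin{proof}
Let $F$ be as in the definition of $\mm(\varepsilon)$, and let $L=\log(1/\varepsilon)$ be large. After a translation, $B_{3r}\subset\omega\subset\Omega\subset B_R$, and Lemma \ref{lem:key} applies to $u=u_F/(1+\sqrt T)$. We first prove that
\begin{equation}\label{bidisc}
|\Psi(\lambda,\mu,x)|\le C2^{-K}\qquad\text{for }|\lambda|\le1,\quad|\mu|\le1/e,\quad x\in B_r,
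\end{equation}
with $K=\lfloor\log L/(4\log(1/\theta))\rfloor$ in general, and with $K=\lfloor L^{1/(2\gamma+6)}\rfloor$ under \eqref{D}.

\emph{Step 1: the general case.} Here $\theta^{2K}L\ge\sqrt L$. Let $\mu\in\Sigma(\pi)$, $|\mu|=1$ and $|\lambda|\le1$. Expand $\Psi(\cdot,\mu,x)$ in its Taylor series at $\mu^{2s}$, noting that $|\lambda-\mu^{2s}|\le2$. We estimate the first $K$ coefficients by \eqref{key}, and the others by Cauchy's inequality on a circle of radius $4$. This gives
\[
|\Psi(\lambda,\mu,x)|\le C^K\exp(-cL^{7/16})+C2^{-K}\le C2^{-K}.
\]
The maximum principle in $\mu$ yields \eqref{bidisc}.

\emph{Step 2: the case \eqref{D}.} The function $H(\zeta)=\Psi(e^{2s\zeta},e^\zeta,x)$ is bounded by $C$ in $\re\zeta\le0$. By \eqref{key} with $k=0$, it is bounded by $C\exp(-cL^{7/8})$ on $[-i\pi,i\pi]$. The harmonic measure of this segment at $-1+iy$ is at least $c/(1+y^2)$. Hence
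\[
|H(-1+iy)|\le C\exp(-cL^{7/8}K^{-2}),\qquad|y|\le\pi K.
\]
Let $\mu=e^{-1+i\phi}$ with $|\phi|\le\pi$. For $0\le j<K$ put $\zeta_j=-1+i(\phi+\pi j)$ and $w_j=e^{2s\zeta_j}$. Since $\Psi$ is even in $\mu$, we have $\Psi(w_j,\mu,x)=H(\zeta_j)$. The points $w_j$ lie in the unit disc. For $j\ne l$, condition \eqref{D} gives
\[
|w_j-w_l|=2e^{-2s}|\sin\pi s(j-l)|\ge c\exp(-K^\gamma).
\]
Interpolate $\Psi(\cdot,\mu,x)$ at these $K$ points. We bound the interpolating polynomial by Lagrange's formula, and the remainder by Hermite's formula on the circle of radius $5$. For $|\lambda|\le1$ we obtain
\[
|\Psi(\lambda,\mu,x)|\le C\exp\big(CK^{\gamma+1}-cL^{7/8}K^{-2}\big)+C2^{-K}\le C2^{-K},
\]
because $K^{\gamma+3}\le L^{1/2}$. Again \eqref{bidisc} follows from the maximum principle.

\emph{Step 3: from $\Psi$ to $F$.} Let $N=K^{1/4}$, which we may assume to exceed $R$. As a function of $Z=(\tau,\mu,x)\in\C^{d+2}$, $\Psi(i\tau,\mu,x)$ is entire and bounded by $Ce^{C|Z|^2}$. By \eqref{bidisc}, it is bounded by $C2^{-K}$ on the real ball of radius $r'=\min\{r,1/e\}/2$.

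Restrict this function to a complex line $Z=wZ_0$, where $Z_0$ is a real unit vector. In the disc $|w|<6N$, the harmonic measure of $[-r',r']$ is at least $c/\log N$ on $|w|\le3N$. This follows by comparison with the Green function of $\C\setminus[-r',r']$ with pole at infinity. The two-constants theorem gives, for large $N$,
\[
|\Psi(i\tau,\mu,x)|\le C\exp\big(CN^2-cN^4/\log N\big)\le e^{-N}\qquad\text{for real }Z,\ |Z|\le3N.
\]
Since $\Phi(i\tau)$ is supported in $\overline{B_R}$, \eqref{inversion} implies, for $|\tau|\le N$,
\[
\|\Pi_N\Phi(i\tau)\|_{L^2}^2=\int_{B_R}\Pi_N\Phi(i\tau)\,\overline{\Phi(i\tau)}\,dx\le CN^de^{-N}.
\]
By \eqref{energy}, $\|(I-\Pi_N)u\|_{L^2(\R^d\times(0,T))}\le CN^{-s}$. By \eqref{energy} and an integration by parts in time, $\|\Phi(i\tau)\|_{L^2}\le C/|\tau|$. Plancherel's theorem in time now gives
\[
\|u\|_{L^2(Q)}^2\le C\big(N^{d+1}e^{-N}+N^{-2s}+N^{-1}\big)\le CK^{-s/2}.
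\]
Finally, since $2s\le1$, every $\psi\in C_c^\infty(Q)$ satisfies
\[
\Big|\int_QF\psi\Big|=\Big|\int_Qu_F\,(-\partial_t\psi+\flap\psi)\Big|\le C\|u\|_{L^2(Q)}\|\psi\|_{H^1}.
\]
Thus $\|F\|_{H^{-1}(Q)}\le CK^{-s/4}$. The two choices of $K$ give the two estimates.
\end{proof}

\section{Optimality of the stability estimates}\label{sec6}

In this section we show that the dependence on the arithmetic of $s$ is a property of the problem itself.

\begin{theorem}\label{th:lower}
Let $0<s\le1/2$ and assume \eqref{G}.
\begin{enumerate}
\item[(a)] For all small $\varepsilon>0$, $\ \mm(\varepsilon)\ge c\,(\log(1/\varepsilon))^{-4}$.
\item[(b)] If $s$ is rational, then for all small $\varepsilon>0$, $\ \mm(\varepsilon)\ge c\,(\log\log(1/\varepsilon))^{-8}$.
\item[(c)] There is $\kappa>0$ with $\mm(\varepsilon)=O\big((\log(1/\varepsilon))^{-\kappa}\big)$ as $\varepsilon\to0$ if and only if \eqref{D} holds.
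\end{enumerate}
\end{theorem}

We keep these assumptions throughout the section. With the radii \eqref{radii}, put $U=B_{r_1}$ and $V=\{|x|>r_6\}$. The first lemma reduces the theorem to the construction of approximate solutions.

\begin{lemma}\label{lem:quasi}
Let $v\in C_c^\infty(Q)$ be real and nonzero, and suppose that
\begin{equation}\label{quasi}
\|v\|_{H^1}\le N\|v\|_{L^2},\qquad\|\partial_tv+\flap v\|_{L^2(\omega\times(0,T))}\le\delta\|v\|_{L^2}.
\end{equation}
If $\delta\le\lambda_1/2$, then $\mm(\sqrt T\,\delta)\ge\lambda_1/(4N^2)$.
\end{lemma}

\begin{proof}
Normalize $\|v\|_{L^2}=1$, and note that $N\ge1$. Write $(\partial_tv+\flap v)|_Q=F+F'$, where $F\in\Ad$ and $F'$ vanishes outside $\omega\times(0,T)$. Then $\|F\|_{L^2}\le2N$ and $\|F'\|_{L^2}\le\delta$. As $v(T)=0$, we have $\|u_F(T)\|_{L^2}=\|u_{F'}(T)\|_{L^2}\le\sqrt T\,\delta$. Moreover,
\[
N\|F\|_{H^{-1}(Q)}\ge\int_QFv=\int_0^T\|(-\Delta)^{s/2}v\|_{L^2(\R^d)}^2\,dt-\int_QF'v\ge\lambda_1-\delta\ge\frac{\lambda_1}2.
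\]
It remains to use $F/(2N)$ in the definition of $\mm$.
\end{proof}

The second lemma modifies a measure, at polynomial cost, so that it is almost invisible from $V$.

\begin{lemma}\label{lem:hide}
There are $C>0$ and $\beta\ge1$ with the following property. For every real radial finite measure $\nu$ on $\overline{B_{r_2}}$ and every $\delta\in(0,1]$, there is a real radial measure $\nu^*$ such that $\nu^*-\nu$ is supported in $\{r_3\le|x|\le r_4\}$ and
\[
\|\nu^*\|\le C\delta^{-\beta}\|\nu\|,\qquad\|(-\Delta)^\alpha\nu^*\|_{L^1(V)}\le e^{Cq^2}\delta\|\nu\|\quad\text{whenever }q\ge1,\ \ s/2\le\alpha\le q.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:rule} with $I_0=[0,r_2^2/r_5^2]$ and $I=[r_3^2/r_5^2,r_4^2/r_5^2]$. Let $\sigma_i$ be the uniform probability measure on the sphere of radius $r_5\sqrt{w_i}$, and set
\[
\nu^*=\nu+\sum_i\Big(\int m_i(|y|^2/r_5^2)\,d\nu(y)\Big)\sigma_i.
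\]
The first estimate is immediate.

Fix $x\in V$. The mean of $|x-y|^{-d-2\alpha}$ over $|y|=\rho$ is the mean of $(|x|^2-2\rho\,x\cdot\vartheta+\rho^2)^{-d/2-\alpha}$ over $\vartheta\in S^{d-1}$. The quadratic factors as $(|x|-\rho e^{i\phi})(|x|-\rho e^{-i\phi})$, where $\phi$ is the angle between $x$ and $\vartheta$. So the mean is an even holomorphic function of $\rho$ for $|\rho|<|x|$, bounded by $(|x|-|\rho|)^{-d-2\alpha}$. Writing it as $f(\rho^2/r_5^2)$, we obtain from Lemma \ref{lem:rule}
\[
\Big|\int\frac{d\nu^*(y)}{|x-y|^{d+2\alpha}}\Big|\le C\delta\|\nu\|\,(|x|-r_5)^{-d-2\alpha}.
\]
The integral of the last factor over $V$ is at most $C^q$. The constant in \eqref{kernel} is at most $e^{Cq^2}$ in modulus, since $|1/\Gamma(-\alpha)|\le\Gamma(1+\alpha)$. The second estimate follows.
\end{proof}

For a rational order, $\partial_t+\flap$ is a factor of a differential operator. We use this to move an error repeatedly between $U$ and $V$. Each round trip costs a fixed number of derivatives and, by Lemma \ref{lem:hide}, raises the size of the error to a power greater than one.

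\begin{lemma}\label{lem:iteration}
There are $C>0$ and $\Theta>1$ with the following property. Let $p,q,n$ be positive integers with $s/2\le p/q\le1/2$, and let $D=qn$. Then some real nonzero $v\in C_c^\infty(Q)$ satisfies \eqref{quasi} with
\[
N=CD^4,\qquad\delta=e^{CD^2}\big(\exp(-\Theta^n)+|s-p/q|\big).
\]
\end{lemma}

\begin{proof}
All constants are independent of $p,q,n$. We work with polynomials in $\lambda$ whose coefficients are real radial elements of $\bigcup_mH^{-m}(\R^d)$. When the coefficients are measures, $\|\cdot\|$ denotes the sum of their total variations. Let
\[
\Lambda=(-\Delta)^{p/q},\qquad\mathcal M=\sum_{k=0}^{q-1}\lambda^{q-1-k}\Lambda^k,\qquad\mathcal P=(\Lambda-\lambda)\mathcal M=(-\Delta)^p-\lambda^q.
\]
These operators commute, and $\mathcal P$ is local.

\emph{Step 1: the iteration.} Let $\nu_0$ be the uniform probability measure on $|x|=r_2$. Given $\nu_j$, apply Lemma \ref{lem:hide} to each coefficient, with a parameter $\delta_j$, to obtain $\nu_j^*$. Then define
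\[
y_j=\one_V\,\mathcal M\nu_j^*,\qquad\nu_{j+1}=\one_U\,\Lambda y_j.
\]
The term $k=0$ of $\mathcal M\nu_j^*$ vanishes on $V$, and $U$ is at positive distance from $V$. So Lemma \ref{lem:hide} and \eqref{kernel} give a number $Y=e^{Cq^2}\ge e$ such that
\[
\|\nu_j^*\|\le Y\delta_j^{-\beta}\|\nu_j\|,\qquad\|y_j\|+\|\nu_{j+1}\|\le Y\delta_j\|\nu_j\|.
\]
For the same reason, the degrees in $\lambda$ satisfy
\begin{equation}\label{degrees}
\deg\nu_j,\ \deg\nu_j^*\le j(q-2),\qquad\deg y_j\le(j+1)(q-2).
\end{equation}
Choose $\Theta=1+1/(2\beta)$ and $\delta_j=Y^{-2\Theta^j}$. Then $Y\delta_j\le\delta_j^{1/2}$ and $\delta_j^{\beta+1/2}=\delta_{j+1}^\beta$. By induction, $\|\nu_j\|\le(\delta_j/\delta_0)^\beta$. Consequently,
\begin{equation}\label{sizes}
\|\nu_j^*\|+\|y_j\|\le e^{Cq^2},\qquad\|\nu_n\|\le e^{Cq^2}\exp(-\Theta^n).
\end{equation}

\emph{Step 2: a telescoping sum.} Set
\[
\psi(\lambda)=\sum_k\psi_k\lambda^k:=\sum_{j=0}^{n-1}\mathcal P^{n-1-j}\big(\mathcal M\nu_j^*-y_j\big).
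\]
Each term vanishes on $V$. In $U$ we have $\nu_j^*=\nu_j$ and $y_j=0$, so that
\[
(\Lambda-\lambda)(\mathcal M\nu_j^*-y_j)=\mathcal P\nu_j-\nu_{j+1}\qquad\text{in }U.
\]
Since $\mathcal P$ is local and $\nu_0=0$ in $U$, it follows that
\begin{equation}\label{telescope}
(\Lambda-\lambda)\psi=-\nu_n\qquad\text{in }U.
\end{equation}
By \eqref{degrees}, the $j$th term of $\psi$ has degree at most $D-1-2j$. Hence $\psi$ has degree $D-1$, and its leading coefficient is $(-1)^{n-1}\nu_0^*$. From \eqref{degrees}, \eqref{sizes} and $2p\le q$ we also get
\begin{equation}\label{psihat}
|\widehat{\psi(\lambda)}(\xi)|\le e^{CD^2}(1+|\lambda|+|\xi|)^D,\qquad\lambda\in\C,\ \xi\in\R^d.
\end{equation}

\emph{Step 3: smoothing.} Fix nonnegative functions $\eta\in C_c^\infty(B_h)$ and $\chi\in C_c^\infty(0,T)$ of Gevrey order $2$ and integral one. Define
\[
v(x,t)=\sum_k(\psi_k*\eta)(x)\,(-\partial_t)^k\chi(t).
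\]
Then $v\in C_c^\infty(Q)$ and $\int e^{\lambda t}v(t)\,dt=\tilde\chi(\lambda)\,\psi(\lambda)*\eta$. By \eqref{psihat}, \eqref{gevrey} and Plancherel's theorem,
\begin{equation}\label{Hm}
\|v\|_{H^m(\R^{d+1})}\le e^{CD^2}\big(C(D+m)\big)^{2(D+m)},\qquad m\ge0.
\end{equation}

To bound $v$ from below, fix a test function $\varphi$ that equals $1$ where $\big||x|-r_2\big|\le h$ and vanishes where $\big||x|-r_2\big|\ge2h$. Then $\langle\nu_0^**\eta,\varphi\rangle=1$. So the polynomial $\langle\psi(\lambda)*\eta,\varphi\rangle$ has leading coefficient $\pm1$, and its modulus is at least $T^{1-D}$ at some point of the circle $|\lambda|=1/T$. On this circle, $\re\tilde\chi\ge e^{-1}\cos1$. Therefore
\begin{equation}\label{below}
\|v\|_{L^2}\ge e^{-CD}.
\end{equation}
Interpolation, with \eqref{Hm} for $m=D^2$, now gives
\[
\frac{\|v\|_{H^1}}{\|v\|_{L^2}}\le\Big(\frac{\|v\|_{H^m}}{\|v\|_{L^2}}\Big)^{1/m}\le CD^4.
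\]

Finally, write $\nu_n=\sum_{k\le D}\nu_{n,k}\lambda^k$. By \eqref{telescope},
\[
(\partial_t+\Lambda)v=-\sum_k(\nu_{n,k}*\eta)\,(-\partial_t)^k\chi\qquad\text{in }B_{r_0}\times(0,T).
\]
By \eqref{sizes} and the Gevrey bounds for $\chi$, this has $L^2$ norm at most $e^{CD^2}\exp(-\Theta^n)$. Since $\big||\xi|^{2s}-|\xi|^{2p/q}\big|\le C|s-p/q|(1+|\xi|^2)$, estimate \eqref{Hm} with $m=2$ gives $\|(\flap-\Lambda)v\|_{L^2}\le e^{CD^2}|s-p/q|$. Together with \eqref{below}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(a) Take nonzero real $\chi\in C_c^\infty(0,T)$ and $g\in C_c^\infty(\{r_2<|x|<r_3\})$, with $g$ of Gevrey order $2$. Let $v=\chi(t)g(x)\cos(kx_1)$. For large $k$ we have $\|v\|_{L^2}\ge c$ and $\|v\|_{H^1}\le Ck$. The functions $y\mapsto g(y)|x-y|^{-d-2s}$ are Gevrey of order $2$, uniformly in $x\in\omega$. By \eqref{kernel} and \eqref{gevrey}, $|\partial_tv+\flap v|\le Ce^{-c\sqrt k}$ in $\omega\times(0,T)$. Apply Lemma \ref{lem:quasi} with $k$ a large multiple of $\log^2(1/\varepsilon)$.

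(b) Write $s=p/q$ and take $n=\lceil2\log\log(1/\varepsilon)/\log\Theta\rceil$ in Lemma \ref{lem:iteration}. Then $\Theta^n\ge\log^2(1/\varepsilon)$, so $\sqrt T\,\delta\le\varepsilon$ for small $\varepsilon$. Lemma \ref{lem:quasi} and the monotonicity of $\mm$ give $\mm(\varepsilon)\ge cn^{-8}$.

(c) Condition \eqref{D} is sufficient by Theorem \ref{th:upper}. Suppose that it fails. For rational $s$, the conclusion follows from (b). Let $s$ be irrational, so that $s<1/2$, and fix $\gamma>4$. There are arbitrarily large $q$, and integers $p$, with $|s-p/q|\le\exp(-q^\gamma)$. For large $q$ we have $p/q\in[s/2,1/2]$. Lemma \ref{lem:iteration} with $n=q$ then gives $N=Cq^8$ and $\sqrt T\,\delta\le\varepsilon_q:=\exp(-q^\gamma/2)$. By Lemma \ref{lem:quasi},
\[
\mm(\varepsilon_q)\ge cq^{-16}=c\,\big(2\log(1/\varepsilon_q)\big)^{-16/\gamma}.
\]
Since $\gamma$ is arbitrarily large, no exponent $\kappa>0$ is possible.
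\end{proof}

\section{Conclusion}\label{sec7}
For $s\le1/2$, the state of \eqref{HE} at one instant, on any open set where the source is known, retains the whole history of the source. For sensors satisfying \eqref{G}, this property is lost as soon as $s>1/2$. For such sensors and $s\le1/2$, condition \eqref{D} decides whether a single logarithmic stability estimate holds.

The exponents in Theorems \ref{th:upper} and \ref{th:lower} do not match, and the optimal ones remain to be found. The lower bounds show that a numerical implementation of Theorem \ref{th:hum} will need strong regularization. Finally, the proof uses the translation invariance of the equation inside $\omega$. We do not know whether Theorem \ref{th:ucp} remains true when a known variable potential is present there.

\appendix
\section{Derivation of an extrapolation rule}

The following rule is a case of classical interpolation with Blaschke products, as in Walsh \cite{W}.

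\begin{lemma}\label{lem:rule}
Let $I_0,I\subset[0,1)$ be disjoint compact intervals, with $|I|>0$. There are $C>0$ and $\beta\ge1$ with the following property. For every $\delta\in(0,1]$, there are finitely many nodes $w_i\in I$ and real continuous functions $m_i$ on $I_0$ such that
\[
\sum_i|m_i(w)|\le C\delta^{-\beta},\qquad\Big|f(w)+\sum_im_i(w)f(w_i)\Big|\le C\delta\max_{|z|=1}|f(z)|
\]
for all $w\in I_0$ and all $f$ holomorphic near the closed unit disc.
\end{lemma}

\begin{proof}
For $M\ge2$, let $w_1,\dots,w_M$ be equally spaced in $I$, including the endpoints. Put
\[
\mathcal B(z)=\prod_{i=1}^M\frac{z-w_i}{1-w_iz},\qquad m_i(w)=\frac{\mathcal B(w)}{\mathcal B'(w_i)(w_i-w)}.
\]
The residue theorem gives
\[
f(w)+\sum_im_i(w)f(w_i)=\frac{\mathcal B(w)}{2\pi i}\oint_{|z|=1}\frac{f(z)\,dz}{\mathcal B(z)(z-w)}.
\]
We have $|\mathcal B|=1$ on the unit circle and $|\mathcal B|\le\varrho^M$ on $I_0$, where $\varrho<1$ does not depend on $M$. Moreover,
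\[
|\mathcal B'(w_i)|\ge\prod_{j\ne i}|w_i-w_j|=\Big(\frac{|I|}{M-1}\Big)^{M-1}(i-1)!\,(M-i)!\ge\Big(\frac{|I|}{2e}\Big)^{M-1}.
\]
Hence $\sum_i|m_i|\le C^M$ on $I_0$. It suffices to take the smallest $M\ge2$ with $\varrho^M\le\delta$.
\end{proof}

\end{document}
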